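# How Many Gradient Steps Is a Meta-Learned Initialization Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent facing a stream of tasks can lower its loss by learning a better initialization or by fine-tuning for longer. This work determines the exchange rate between the two on smooth convex tasks. The benchmark is the best initialization in hindsight followed by $k$ gradient steps of size $\alpha<1/\beta$, where $\beta$ is the smoothness. A learner taking $K$ steps of the same size can compete with it, uniformly in the dimension, if and only if
$$1+2K\alpha\beta\ \ge\ (1-\alpha\beta)^{-2k}.$$
At $\alpha=1/(2\beta)$, the benchmark's $k$ steps are therefore worth exactly $4^k-1$. Above the threshold, a first-order algorithm that stores no past task has *constant* regret, without strong convexity or Lipschitz Hessians. Below it, every learner has linear regret in high dimension. We also find the exact threshold for arbitrary first-order fine-tuning, the optimal constant in the regret, and the asymptotic exchange rate under strong convexity.

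## 1 Introduction

Gradient-based meta-learning spends computation in two places. Across tasks it searches for an initialization, and within each task it takes a few gradient steps. Finn et al. (2019) formulate the search as an online problem in which the learner and the comparator share one update procedure. Their follow the meta leader (FTML) algorithm has $O(\log T)$ regret when that procedure is one gradient step, the losses are strongly convex with Lipschitz Hessians, and the step is short enough to keep the post-update loss convex. They leave open multiple steps and algorithms that discard old tasks.

Their formulation invites another question. Suppose the learner may fine-tune for longer than the comparator. *How much longer makes up for not knowing the best initialization?*

For example, take the loss $x+\frac12\max(x,0)^2$. On its linear part, $k$ steps gain an amount proportional to $k$. A well-placed start on its quadratic part gains an amount exponential in $k$, measured against the same linear trend. In high dimension such starting points can be hidden from the learner and still be available in hindsight. We show that this is exactly the largest advantage that hindsight can provide.

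**Our contributions:** We place a convex function, a Moreau envelope, between the learner's post-update loss and the comparator's. This yields regret independent of $T$ against the global optimum of the nonconvex $k$-step objective. We prove matching lower bounds on the fine-tuning budget and on the regret constant, including for randomized learners with unlimited computation.

## 2 Foundations

We normalize the smoothness to $\beta=1$. For general $\beta$, read $\alpha\beta$ for each step size $\alpha$ and multiply the regret by $\beta$.

### 2.1 Meta-Learning and MAML

Let $U(w)=w-\alpha\nabla f(w)$ with $0<\alpha<1$. MAML (Finn et al., 2017) scores an initialization $w$ on a task $f$ by $f(U^k(w))$, where $k\ge1$. Define
$$\Gamma=(1-\alpha)^{-2k}.$$
On the steepest admissible quadratic, $\frac12\|w\|^2$, the $k$ steps divide the loss by $\Gamma$.

### 2.2 Moreau Envelopes

For convex $f$ and $s>0$, the Moreau envelope is the convex function
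$$M_sf(w)=\min_u\Big\{f(u)+\frac{\|u-w\|^2}{2s}\Big\},\qquad\text{with } M_0f=f.$$
The minimizer is called the proximal point of $w$.

### 2.3 The Optimized Gradient Method

Fix $N\ge1$. Define positive numbers by $\theta_0=1$, $\theta_i^2-\theta_i=\theta_{i-1}^2$ for $0<i<N$, and $\theta_N^2-\theta_N=2\theta_{N-1}^2$. Then $\theta_N\sim N/\sqrt2$. Put $\omega_i=2\theta_i$ for $i<N$, $\omega_N=\theta_N$, and $\Omega_i=\sum_{j\le i}\omega_j$. These satisfy
$$\omega_i^2=2\Omega_i\quad(i<N),\qquad \omega_N^2=\Omega_N=\theta_N^2. \tag{1}$$
The optimized gradient method (OGM) of Kim and Fessler (2016) starts at $x_0=w$ and outputs $x_N$. With $g_j=\nabla f(x_j)$, its iterates obey
$$\Omega_ix_i=\Omega_{i-1}(x_{i-1}-g_{i-1})+\omega_i\Big(w-\sum_{j<i}\omega_jg_j\Big). \tag{2}$$

## 3 The Online Meta-Learning Problem with Unequal Budgets

Round $t$ proceeds as follows.

1. The world selects a loss $f_t:\mathbb R^d\to\mathbb R$.
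2. The learner spends its fine-tuning budget on $f_t$ and produces $\tilde w_t$.
3. The learner pays $f_t(\tilde w_t)$, and then $f_t$ is revealed.

The regret against an initialization $v$ is
$$\mathrm{Regret}_T(v)=\sum_{t=1}^Tf_t(\tilde w_t)-\sum_{t=1}^Tf_t\big(U_t^k(v)\big),$$
where $U_t$ is the gradient step on $f_t$. We study two kinds of learner, and attach a number $\Lambda$ to each budget.

- A **descent learner** chooses an initialization and takes $K$ gradient steps of a fixed size $\gamma\in(0,1]$. Here $\Lambda=1+2K\gamma$.
- A **query learner** evaluates $(f_t,\nabla f_t)$ at any $N$ adaptively chosen points and outputs any point. Here $\Lambda=\theta_N^2$.

Both may randomize and use the whole past. FTML is a descent learner with $K=k$ and $\gamma=\alpha$.

## 4 Algorithm and Analysis

### 4.1 Descent on the Envelope

Let $V$ denote $K$ gradient steps of size $\gamma$ for a descent learner, and $N$ steps of OGM for a query learner. Starting from $w_1=0$, play
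$$\tilde w_t=V_t(w_t),\qquad p_t=\nabla M_{\Lambda-1}f_t(w_t),\qquad w_{t+1}=w_t-\eta p_t. \tag{3}$$
Meta-updates along envelope gradients are due to Denevi et al. (2019) and Zhou et al. (2019). Section 5 removes the need to compute a proximal point.

### 4.2 Assumptions

**Assumption 1.** Every loss is convex and has a $1$-Lipschitz gradient.

Further conditions are stated where they are used. All updates use exact gradients of the loss being charged, which is the case $\hat f_t=f_t$ of Finn et al. (2019).

### 4.3 Analysis

The post-update loss need not be convex, but envelopes bound it on both sides.

**Theorem 1.** *Under Assumption 1, for every $w$,*
$$f(V(w))\le M_{\Lambda-1}f(w)\qquad\text{and}\qquad M_{\Gamma-1}f(w)\le f(U^k(w)).$$
*If $f$ is also $\mu$-strongly convex with $0<\mu<1$, the first inequality holds for gradient descent with $\Lambda$ replaced by $\Lambda_\mu=1+\big((1-\gamma\mu)^{-2K}-1\big)/\mu$.*

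*Proof.* See Appendix B.2.

Envelopes are convex and decrease in their parameter, so the following is immediate.

**Corollary 1** (Jensen's inequality with a delay). *If $\Lambda\ge\Gamma$, every finitely supported random initialization $X$ satisfies $f(V(\mathbb EX))\le\mathbb E f(U^k(X))$.*

For gradient descent the condition is also necessary (Appendix A).

**Corollary 2** (regret). *Under Assumption 1, algorithm (3) has the following guarantees in every dimension.*

*(a) If $\Lambda>\Gamma$ and $\eta=\Lambda-\Gamma$, then for all $T$ and $v$,*
$$\mathrm{Regret}_T(v)\le\frac{\|v\|^2}{2(\Lambda-\Gamma)}.$$

*(b) If $\Lambda=\Gamma$, the losses are $G$-Lipschitz, and $\eta=D/(G\sqrt T)$, then $\mathrm{Regret}_T(v)\le GD\sqrt T$ for all $\|v\|\le D$.*

*Proof.* Let $\ell_t\le f_t$ be the tangent plane at the proximal point defining $p_t$. Its slope is $p_t$. By Theorem 1 and identity (6) of Appendix B.1,
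$$f_t(\tilde w_t)\le\ell_t(w_t)-\tfrac{\Lambda-1}2\|p_t\|^2. \tag{4}$$
Theorem 1 also gives
$$f_t(U_t^k(v))\ge M_{\Gamma-1}\ell_t(v)=\ell_t(v)-\tfrac{\Gamma-1}2\|p_t\|^2.$$
So round $t$ contributes at most
$$\langle p_t,w_t-v\rangle-\tfrac{\Lambda-\Gamma}2\|p_t\|^2=\frac{\|w_t-v\|^2-\|w_{t+1}-v\|^2}{2\eta}+\frac{\eta-(\Lambda-\Gamma)}2\|p_t\|^2.$$
Sum over $t$, using $\|p_t\|\le G$ in case (b). ∎

Our main theorem shows that the threshold and the constant in (a) are optimal.

**Theorem 2.** *Fix $k$, $\alpha$, and a budget of either kind.*

*(a) Suppose $\Lambda<\Gamma$. There are $c,C,D>0$ with the following property. For every $T$ there is a distribution over sequences of convex, $1$-smooth, $3$-Lipschitz losses, in dimension at most $CT$, on which every learner has*
$$\mathbb E\max_{\|v\|\le D}\mathrm{Regret}_T(v)\ge cT.$$

*(b) In (a), dimension $C\log Q$ suffices if the learner sees current and past losses only through a total of $Q\ge2$ first-order queries.*

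*(c) Suppose a learner guarantees $\mathbb E\,\mathrm{Regret}_T(v)\le B\|v\|^2+B'$ for all $d,T,v$ and all sequences satisfying Assumption 1. Then $\Lambda>\Gamma$ and $B\ge\frac1{2(\Lambda-\Gamma)}$.*

*Proof.* See Appendix B.3–B.5.

The dimension has to grow in (a). In fixed dimension, exponential weights over a net of initializations has sublinear regret with $K=k$ and $\gamma=\alpha$. Part (b) shows that its exponential query cost is unavoidable.

The table gives the least budgets with $\Lambda\ge\Gamma$.

| $\alpha$ | $k$ | steps $K$ (with $\gamma=\alpha$) | queries $N$ |
|---|---|---|---|
| 0.1 | 5 | 10 | 1 |
| 0.1 | 10 | 37 | 3 |
| 0.5 | 1 | 3 | 1 |
| 0.5 | 3 | 63 | 9 |
| 0.5 | $k$ | $4^k-1$ | $\sim\sqrt2\cdot2^k$ |

Equal budgets always fall below the threshold, since $1+2k\alpha<\Gamma$. Yet for $K=k=1$ and small $\alpha$, lengthening the step to $\gamma=\alpha+2\alpha^2$ already gives constant regret. At the other extreme, the proof of Theorem 2 also applies at $\alpha=1$, with $1/\Gamma=0$. No finite budget competes, uniformly in the dimension, with one step of size $1/\beta$.

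Strong convexity makes the exchange rate linear.

**Theorem 3.** *Consider descent learners with $\gamma=\alpha$ on $1$-smooth, $\mu$-strongly convex losses, where $0<\mu<1$. Let*
$$R=\frac{\log(1-\alpha)}{\log(1-\alpha\mu)}.$$
*If $K\ge Rk$, then $\Lambda_\mu>\Gamma$ and Corollary 2(a) holds with $\Lambda_\mu$ in place of $\Lambda$. There is $C'=C'(\alpha,\mu)$ such that, if $K\le Rk-C'\log(k+1)$, the linear lower bounds of Theorem 2(a,b) hold for such losses. Here the Lipschitz condition is replaced by the condition that all minimizers have norm one.*

*Proof.* See Appendix B.6.

## 5 Practical Algorithm

The meta-gradient can be assembled from quantities seen during fine-tuning. Let $x_0=w_t,\dots,x_q=\tilde w_t$ be the iterates, where $q=K$ or $N$, and let $g_i=\nabla f_t(x_i)$. Only the evaluation at $x_q$ is extra, and it is made after the loss is paid. Set
$$h_i(x)=f_t(x_i)+\langle g_i,x-x_i\rangle+\tfrac12\|g_i\|^2.$$
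Choose a probability vector $\pi$ maximizing
$$\sum_i\pi_ih_i(w_t)-\frac\Lambda2\Big\|\sum_i\pi_ig_i\Big\|^2, \tag{5}$$
and use $p_t=\sum_i\pi_ig_i$ in (3). This is a reweighted form of Reptile (Nichol et al., 2018). It needs no Hessians and keeps one vector between tasks.

**Proposition 1.** *Corollary 2 holds for this choice of $p_t$.*

*Proof.* See Appendix B.2.

## 6 Connections to Related Work

**Meta-learning:** Outside the convex regime of Finn et al. (2019), the MAML objective can be nonconvex even for strongly convex tasks (Xu et al., 2021). General guarantees mostly concern stationary points (Fallah et al., 2020; Ji et al., 2022). Khodak et al. (2019) and Denevi et al. (2019) optimize convex upper bounds on the learner's loss and obtain guarantees in terms of task similarity. Closest to our upper bound, Mishchenko et al. (2023) show that first-order MAML approximately minimizes a sum of envelopes, with no Lipschitz Hessian. The benchmark in their work is the envelope objective. The second inequality of Theorem 1 lets us use the true MAML optimum instead.

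**Exact complexity of convex minimization:** The constants $1+2K\gamma$ and $\theta_N^2$ come from the single-task results of Drori and Teboulle (2014), Kim and Fessler (2016), and Drori (2017). The constant $\Lambda_\mu$ appears in a conjecture of Taylor et al. (2017), proved by Kim (2024). Envelopes with a varying parameter serve as potentials in Condat and Richtárik (2026) and Grimmer and Shen (2026). The first inequality of Theorem 1 and Lemma 2 adapt this work, and we claim no new single-task rate. To our knowledge, the comparison with $\Gamma$, the resulting regret bounds, and their optimality are new.

**Online learning and lower bounds:** Giving the learner more resources than its benchmark goes back to Sleator and Tarjan (1985). Concealing pieces of a convex function along nearly orthogonal directions follows Feldman (2016). Handling randomized queries by a random rotation follows Woodworth and Srebro (2016).

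## 7 Discussion and Future Work

From unit distance to a minimizer, the learner's worst-case excess loss is $1/(2\Lambda)$. The comparator's loss on the steepest quadratic is $1/(2\Gamma)$. Comparing these two single-task numbers decides whether dimension-free online meta-learning is possible.

**Richer comparators.** The proof of the second inequality in Theorem 1 uses only that each step has length at most $\alpha\|\nabla f\|$. Corollary 2 therefore also covers comparators that freeze layers or choose per-coordinate step sizes in $[0,\alpha]$, even separately for each task.

**What remains open.** The upper bounds do not cover fine-tuning on a small sample, where longer training can overfit. Theorem 3 leaves a gap of order $\log k$ and gives no threshold for query learners.

## References

- Condat, Richtárik (2026). Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.
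- d'Aspremont, Scieur, Taylor (2021). Acceleration methods. arXiv:2101.09545.
- Denevi, Ciliberto, Grazzi, Pontil (2019). Learning-to-learn stochastic gradient descent with biased regularization. ICML.
- Drori (2017). The exact information-based complexity of smooth convex minimization. J. Complexity.
- Drori, Teboulle (2014). Performance of first-order methods for smooth convex minimization. Math. Program.
- Fallah, Mokhtari, Ozdaglar (2020). On the convergence theory of gradient-based model-agnostic meta-learning algorithms. AISTATS.
- Feldman (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS.
- Finn, Abbeel, Levine (2017). Model-agnostic meta-learning for fast adaptation of deep networks. ICML.
- Finn, Rajeswaran, Kakade, Levine (2019). Online meta-learning. ICML.
- Grimmer, Shen (2026). Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.
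- Ji, Yang, Liang (2022). Theoretical convergence of multi-step model-agnostic meta-learning. JMLR.
- Khodak, Balcan, Talwalkar (2019). Provable guarantees for gradient-based meta-learning. ICML.
- D. Kim, Fessler (2016). Optimized first-order methods for smooth convex minimization. Math. Program.
- J. Kim (2024). A proof of the exact convergence rate of gradient descent. Preprint.
- Mishchenko, Hanzely, Richtárik (2023). Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806.
- Nesterov (2004). *Introductory Lectures on Convex Optimization.*
- Nichol, Achiam, Schulman (2018). On first-order meta-learning algorithms. arXiv:1803.02999.
- Sleator, Tarjan (1985). Amortized efficiency of list update and paging rules. Commun. ACM.
- Taylor, Hendrickx, Glineur (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program.
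- Woodworth, Srebro (2016). Tight complexity bounds for optimizing composite objectives. NeurIPS.
- Xu, Chen, Karbasi (2021). Meta learning in the continuous time limit. AISTATS.
- Zhou, Yuan, Xu, Yan, Feng (2019). Efficient meta learning via minibatch proximal update. NeurIPS.

## Appendix A. A One-Dimensional Example

Let $f(x)=x+\frac12\max(x,0)^2$. For $x\le0$ we have $f(U^k(x))=x-k\alpha$. For $x\ge0$ we have $f(x)=((x+1)^2-1)/2$, and a step multiplies $x+1$ by $1-\alpha$. Hence $f(U^k(\Gamma-1))=(\Gamma-1)/2$.

Let $X$ equal $\Gamma-1$ with probability $1-\varepsilon$, and otherwise take the negative value that makes $\mathbb EX=0$. Then
$$\mathbb Ef(U^k(X))=-(1-\varepsilon)\tfrac{\Gamma-1}2-\varepsilon k\alpha.$$
Gradient descent from the mean gives $f(V(0))=-K\gamma=-\frac{\Lambda-1}2$. Letting $\varepsilon\to0$ shows that Corollary 1 fails when $\Lambda<\Gamma$.

## Appendix B. Theoretical Analysis

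### B.1 Notation and Standard Properties

Let $F:\mathbb R^d\to\mathbb R$ be convex. We use these standard facts.

- The proximal point $u$ of $w$ is characterized by $(w-u)/s\in\partial F(u)$, and this vector equals $\nabla M_sF(w)$.
- $M_sF$ is $1/s$-smooth, inherits the Lipschitz constant of $F$, and is monotone in $F$. Also $M_sM_{s'}=M_{s+s'}$.
- If $F$ is $\nu$-strongly convex, then $M_1F$ is $\nu/(1+\nu)$-strongly convex.
- If $\ell$ is affine with slope $p$, then $M_s\ell=\ell-\frac s2\|p\|^2$.

Suppose $f$ is differentiable and $\ell$ is its tangent plane at the proximal point $u$ of $w$, with slope $p$. Then $w=u+sp$, so
$$M_sf(w)=f(u)+\tfrac s2\|p\|^2=\ell(w)-\tfrac s2\|p\|^2. \tag{6}$$

Under Assumption 1, write $g=\nabla f(x)$ and $p=\nabla f(u)$ for arbitrary $x,u$. Then
$$f(x)\ge f(u)+\langle p,x-u\rangle+\tfrac12\|g-p\|^2. \tag{7}$$
If $f$ is also $\mu$-strongly convex with $\mu\ge0$, and $0<\gamma\le1$, then
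$$\big\langle (g-p)-\mu(x-u),\ (x-u)-\gamma(g-p)\big\rangle\ge0. \tag{8}$$
These are Theorems 2.1.5 and 2.1.12 of Nesterov (2004), the latter with smoothness constant $1/\gamma$.

**Lemma 1.** *Given finitely many points $x_i$, define $h_i$ as in Section 5 and let $h=\max_ih_i$. Then $M_1h\le f$, and the two functions have equal values and gradients at every $x_i$.*

*Proof.* With $g=\nabla f(x)$, inequality (7) reads $h_i(x-g)+\frac12\|g\|^2\le f(x)$. Hence $M_1h\le f$. Also $M_1h(x_i)\ge M_1h_i(x_i)=f(x_i)$. So the differentiable function $f-M_1h$ attains its minimum, zero, at $x_i$. ∎

### B.2 Envelope Inequalities

**Proof of Theorem 1.**

*The comparator.* Let $x_i=U^i(w)$ and $g_i=\nabla f(x_i)$. Smoothness gives $\|g_{i+1}\|\ge(1-\alpha)\|g_i\|$, so
$$\|x_k-w\|\le\alpha\sum_{j=1}^k(1-\alpha)^{-j}\|g_k\|=(\sqrt\Gamma-1)\|g_k\|.$$
Take $\ell$ and $p$ from (6) with $s=\Gamma-1$. By (7),
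$$\begin{aligned}f(x_k)&\ge\ell(x_k)+\tfrac12\|g_k-p\|^2\\&\ge\ell(w)-\sqrt\Gamma\,\|p\|\|g_k\|+\tfrac12\|g_k\|^2+\tfrac12\|p\|^2\\&\ge\ell(w)-\tfrac{\Gamma-1}2\|p\|^2=M_{\Gamma-1}f(w).\end{aligned}$$

*Gradient descent.* Let $g=\nabla f(x)$, $x'=x-\gamma g$, and $s\ge0$. Let $u$ be the proximal point of $x'$ for $M_s$, with $u=x'$ if $s=0$. Put $p=\nabla f(u)$. Then $x-u=sp+\gamma g$, and the second vector in (8) is $(s+\gamma)p$. Therefore
$$(1-\gamma\mu)\langle g,p\rangle\ge(1+\mu s)\|p\|^2. \tag{9}$$

If $\mu=0$, let $\ell$ be the tangent plane at $u$. By (6) and (9),
$$M_sf(x')=\ell(x)-\gamma\langle g,p\rangle-\tfrac s2\|p\|^2\le M_{s+2\gamma}\ell(x)\le M_{s+2\gamma}f(x).$$

If $\mu>0$, let $o=u-p/\mu$ and use the minorant
$$\varphi=\varphi^*+\tfrac\mu2\|\cdot-o\|^2\le f,\qquad \varphi^*=f(u)-\tfrac1{2\mu}\|p\|^2.$$
Its envelope is $M_s\varphi=\varphi^*+\frac{\mu}{2(1+\mu s)}\|\cdot-o\|^2$. Since $x'-o=(1+\mu s)p/\mu$, we have $M_s\varphi(x')=M_sf(x')$. By (9),
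$$(1-\gamma\mu)\langle x-o,p\rangle\ge\|x'-o\|\|p\|,$$
so $\|x'-o\|\le(1-\gamma\mu)\|x-o\|$. (If $p=0$, then $x'=o$.) Thus $M_sf(x')\le M_{s'}\varphi(x)\le M_{s'}f(x)$, where $1+\mu s'=(1+\mu s)(1-\gamma\mu)^{-2}$.

In both cases, apply the inequality $K$ times, going backward from the last iterate with $s=0$.

*OGM.* We use its usual potential (see d'Aspremont et al., 2021). Put $\bar g_i=\sum_{j\le i}\omega_jg_j$ and
$$\Phi_i=\Omega_if(x_i)+\tfrac12(\Omega_i-\omega_i^2)\|g_i\|^2+\tfrac12\|\bar g_i\|^2.$$
All quantities with index $-1$ are zero. Apply the affine function $h_i$ to the convex combination (2) and use (7):
$$\Omega_i\big(f(x_i)+\tfrac12\|g_i\|^2\big)\le\Omega_{i-1}\big(f(x_{i-1})-\tfrac12\|g_{i-1}\|^2\big)+\omega_ih_i(w)-\omega_i\langle g_i,\bar g_{i-1}\rangle.$$
By (1), this says $\Phi_i\le\Phi_{i-1}+\omega_ih_i(w)$. Sum over $i$, divide by $\Lambda=\Omega_N$, and set $\pi_i=\omega_i/\Lambda$. With Lemma 1 this gives
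$$f(x_N)\le M_\Lambda\Big(\sum_i\pi_ih_i\Big)(w)\le M_{\Lambda-1}M_1h(w)\le M_{\Lambda-1}f(w).\qquad∎$$

**Proof of Proposition 1.** By the minimax theorem, the maximum of (5) is $M_\Lambda h(w_t)$. By Lemma 1, $V$ has the same run on $M_1h$ as on $f_t$. Theorem 1 applied to $M_1h$ shows that this maximum is at least $f_t(\tilde w_t)$. This is (4) for the affine function $\ell_t=M_1(\sum_i\pi_ih_i)$, which has slope $p_t$ and satisfies $\ell_t\le f_t$. The rest of the proof of Corollary 2 is unchanged. ∎

### B.3 Decoy Tasks

The lower bound starts from a task that is hard for the learner, which we call a decoy. Write points as $(y,z)\in\mathbb R^n\times\mathbb R^{n'}$. For $\delta\in(0,1]$, set $L=4/\delta$ and
$$W(y,z)=2(\|y\|-1)_++\delta(\|z\|-L)_+.$$
From now on, proximal points refer to $M_1$.

**Lemma 2.** *Fix a budget and $\varepsilon\in(0,1)$. There are $n$, a random $1$-Lipschitz convex $H:\mathbb R^n\to\mathbb R$, and a random unit vector $y^*$ with $H(y^*)=0$, such that the following holds for all $n'$ and $\delta$. Let $F^0(y,z)=\max\{W(y,z),H(y)\}$. Every one-round strategy within the budget, chosen independently of $H$, has expected loss at least $(1-\varepsilon)/(2\Lambda)$ on $M_1F^0$.*

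*Proof.* We may condition on the learner's random choices. Note that $F^0\ge0$.

*Descent learners.* Take $n=1$, a uniform sign $\sigma$, $H(y)=(1+\sigma y)/\Lambda$, and $y^*=-\sigma$. Let $\xi_i$ and $\xi_i'$ be the values of $\sigma y$ at the $i$th iterate and at its proximal point. Then $\xi_{i+1}=(1-\gamma)\xi_i+\gamma\xi_i'$.

If $\xi_i'\ge1$, then $\xi_{i+1}\ge\min(\xi_i,1)$. If $\xi_i'<1$, every subgradient of $F^0$ at the proximal point has component at most $1/\Lambda$ along $(\sigma,0)$, so $\xi_{i+1}\ge\xi_i-\gamma/\Lambda$. Hence $\xi_K\ge\min(\xi_0,1)-K\gamma/\Lambda$. Since $M_1F^0\ge M_1H$, the final loss is at least
$$\frac{1+\xi_K}\Lambda-\frac1{2\Lambda^2}\ge\frac{1/2+\min(\xi_0,1)}\Lambda.$$
Average over $\sigma$. The result is at least $1/(2\Lambda)$ if $|\xi_0|\le1$. Otherwise it is at least $3/(4\Lambda)$, by nonnegativity of the loss.

*Query learners.* We adapt the instance of Drori (2017). Define positive numbers $a_i,b_i$ for $0\le i\le N$ by
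$$a_i^2=b_i/\omega_i,\qquad b_{i+1}=b_i-a_i^2,\qquad\sum_{i=0}^N\omega_ib_i=1.$$
Then $a_i\le1$. By (1) and induction, $\sum_{j<i}\omega_jb_j=2\Omega_{i-1}b_i$ for $i\le N$. Consequently
$$1=(2\Omega_N-\omega_N)b_N=2\Lambda\,(b_N-a_N^2/2).$$

Let $e_0,\dots,e_N$ be a uniformly random orthonormal frame in $\mathbb R^n$, and let $\zeta\in(0,1)$. Set
$$\psi_i(y)=\zeta\big(b_i+a_i\langle e_i,y\rangle\big),\qquad H=\max_i\psi_i,\qquad y^*=-\sum_i\frac{b_i}{a_i}e_i.$$
Then $\|y^*\|^2=\sum_i\omega_ib_i=1$, and every $\psi_i$ vanishes at $y^*$.

Simulate the learner, answering query $i=0,\dots,N-1$ according to $M_1F^{(i)}$, where $F^{(i)}=\max\{W,\psi_0,\dots,\psi_i\}$. Let $x_i$ and $y_i$ be the $\mathbb R^n$-parts of query $i$ and of its proximal point for $F^{(i)}$. Let $x_N$ be the $\mathbb R^n$-part of the output. The vector $x_i$ depends only on $e_0,\dots,e_{i-1}$, and $y_i$ only on $e_0,\dots,e_i$.

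Fix $0<\tau\le(1-\zeta)\min_ia_i^2/8$ and consider the event
$$|\langle e_i,x_i\rangle|\le\tau\|x_i\|\quad(i\le N),\qquad|\langle e_j,y_i\rangle|\le\tau\|y_i\|\quad(i<j\le N).$$
By Chebyshev's inequality, it fails with probability at most $(N+1)^2/(\tau^2(n-N))$.

On this event, we claim that $\psi_j\le F^{(i)}$ at the $i$th proximal point for every $j>i$. If $\|y_i\|\ge3$, then
$$\psi_j(y_i)\le\|y_i\|+1\le2(\|y_i\|-1)\le W.$$
If $\|y_i\|<3$, the subgradient characterization of the proximal point gives $\|x_i\|\le5$ and
$$x_i=(1+\lambda)y_i+\sum_{l\le i}\pi_l\zeta a_le_l,\qquad\lambda\ge0,\quad\pi_l\in[0,1].$$
Thus $\langle e_i,y_i\rangle\ge-5\tau-\zeta a_i$, and
$$\psi_i(y_i)\ge\zeta(b_i-\zeta a_i^2-5\tau)\ge\zeta(b_{i+1}+3\tau)\ge\psi_j(y_i).$$
This proves the claim.

Now $F^0\ge F^{(i)}$, with equality at that proximal point. The point is therefore also proximal for $F^0$, and the simulated run is the true run.

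If $\|x_N\|\le5$, the final loss is at least $M_1\psi_N(x_N)\ge\zeta/(2\Lambda)-5\tau$. Otherwise, the affine minorant $2(\langle x_N/\|x_N\|,y\rangle-1)$ of $W$ shows that the loss is at least $2\|x_N\|-4>6$. Finally, take $\zeta$ close to $1$, then $\tau$ small, then $n$ large. ∎

### B.4 Hiding Lemma

We next add pieces to the decoys that the learner will rarely detect. Fix $\chi\in(0,1)$. For a unit vector $u\in\mathbb R^{n'}$, define the cone
$$C_u=\{(y,z):\langle u,z\rangle>\chi\|z\|\}.$$

**Lemma 3.** *Fix a budget and $\varepsilon\in(0,1)$. Suppose that for each $n'$ we are given random convex functions $F_t^0\ge0$ and $(A_{t,u})_u$, independent across rounds, with $A_{t,u}\le F_t^0$ outside $C_u$. Suppose that every one-round strategy independent of $F_t^0$ has expected loss at least $a$ on $M_1F_t^0$.*

*Then for some $n'=O(T)$ there are random finite sets $S_1,\dots,S_T$, with a common element $u^*$, such that every learner has expected total loss at least $(1-\varepsilon)aT$ on*
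$$f_t=M_1F_t,\qquad F_t=\max\Big\{F_t^0,\ \max_{u\in S_t}A_{t,u}\Big\}.$$
*For learners limited to $Q$ queries in total, $n'=O(\log Q)$ suffices. The implied constants depend only on $\chi$, $\varepsilon$ and the budget.*

*Proof.* Random sign vectors and Hoeffding's inequality provide $J$ unit vectors with pairwise inner products at most $\chi^2/2$, in dimension $O(\chi^{-4}\log J)$. If a point lies in $l\ge1$ of their cones, summing those $l$ vectors gives $l\chi<\sqrt{l+l^2\chi^2/2}$. Hence $l<2/\chi^2$.

Suppose a query has its proximal point for $F_t^0$ outside $\bigcup_{u\in S_t}C_u$. Then $F_t=F_t^0$ at that point, while $F_t\ge F_t^0$ everywhere. So $f_t$ and $M_1F_t^0$ return the same value and gradient at the query.

Let $q=K$ or $N$, and $m=\lceil2q/(\varepsilon\chi^2)\rceil$. Take $J=m^T$ vectors $u_j$ indexed by $j\in[m]^T$. Draw $j^*$ uniformly and independently, and set
$$S_t=\{u_j:j_t=j_t^*\},\qquad u^*=u_{j^*}.$$
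The history before round $t$, the decoy $F_t^0$, and the symbol $j_t^*$ are independent.

Condition on the history, the decoy and the learner's random choices, and run round $t$ on $M_1F_t^0$. Its $q$ proximal points meet at most $2q/\chi^2$ cones. The vector of each such cone belongs to $S_t$ with probability $1/m$. So with probability at least $1-\varepsilon$, the run on $f_t$ has the same output. Since $f_t\ge M_1F_t^0\ge0$, the expected loss in round $t$ is at least $(1-\varepsilon)a$.

For the last statement, take $J=\lceil2Q/(\varepsilon\chi^2)\rceil$, draw $u^*$ uniformly, and set $S_t=\{u^*\}$. Run the entire interaction on the decoys. That run is independent of $u^*$ and has expected total loss at least $aT$. Conditionally on it, its $Q$ proximal points all avoid $C_{u^*}$ with probability at least $1-\varepsilon$. Conclude as before. ∎

### B.5 Main Theorem

**Proof of Theorem 2.** Take independent decoys from Lemma 2, with unit vectors $y_t^*$. Fix $r\in(0,1]$ and $\chi=1/2$. Define
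$$o_{t,u}=(y_t^*,Lu),\qquad\Delta_{t,u}=(-ry_t^*,\delta u),\qquad A_{t,u}(x)=\langle\Delta_{t,u},x-o_{t,u}\rangle.$$

*The learner's loss.* Outside $C_u$, using $\delta L=4$,
$$A_{t,u}(y,z)\le1+\|y\|+\delta\big(\tfrac12\|z\|-L\big)=(\|y\|-1)+\tfrac\delta2(\|z\|-L)\le W(y,z).$$
So Lemma 3 applies, and the learner's expected total loss is at least $(1-\varepsilon)^2T/(2\Lambda)$. The resulting losses are convex, $1$-smooth and $3$-Lipschitz.

*The comparator's loss.* Write $o=o_{t,u^*}$ and $\Delta=\Delta_{t,u^*}$. We have $F_t^0(o)=0$ and $A_{t,u}(o)=\delta L(\langle u,u^*\rangle-1)\le0$ for every $u$. Hence $F_t(o)=0$. Since $F_t\ge0$ and $F_t\ge A_{t,u^*}$, the segment $[0,\Delta]$ lies in $\partial F_t(o)$.

For $\lambda\in[0,1]$, the proximal point of $o+\lambda\Delta$ is therefore $o$. This gives
$$f_t(o+\lambda\Delta)=\tfrac12\lambda^2\|\Delta\|^2,\qquad\nabla f_t(o+\lambda\Delta)=\lambda\Delta.$$
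Each gradient step multiplies $\lambda$ by $1-\alpha$. Starting from
$$o+\Delta=\big((1-r)y_t^*,\ (L+\delta)u^*\big), \tag{10}$$
the loss after $k$ steps is $(r^2+\delta^2)/(2\Gamma)$. Thus an initialization $v$ that realizes (10) in every round satisfies
$$\mathbb E\,\mathrm{Regret}_T(v)\ge\frac T2\left(\frac{(1-\varepsilon)^2}\Lambda-\frac{r^2+\delta^2}\Gamma\right). \tag{11}$$

*Parts (a) and (b).* Take $r=1$. Then (10) is the same point in every round, and its norm is $D=L+\delta$. If $\Lambda<\Gamma$, the bracket in (11) is positive for small $\varepsilon$ and $\delta$. The dimension bounds come from Lemma 3.

*Part (c).* Give each round its own copy of $\mathbb R^n$, so that $f_t$ depends only on $(y^{(t)},z)$. The unused coordinates affect none of the arguments above. The point
$$v=\big((1-r)y_1^*,\dots,(1-r)y_T^*,\ (L+\delta)u^*\big)$$
realizes (10) in every round, and $\|v\|^2=T(1-r)^2+(L+\delta)^2$.

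Both $v$ and the losses are independent of the learner's random choices, so the assumed guarantee bounds the left side of (11). Divide by $T$, let $T\to\infty$, and then let $\varepsilon,\delta\to0$. We obtain
$$2B(1-r)^2\ge\frac1\Lambda-\frac{r^2}\Gamma\qquad\text{for all }r\in(0,1].$$
Taking $r=1$ gives $\Lambda\ge\Gamma$. If $\Lambda=\Gamma$, dividing by $1-r$ and letting $r\to1$ gives a contradiction. So $\Lambda>\Gamma$, and taking $r=\Gamma/\Lambda$ gives $2B\ge1/(\Lambda-\Gamma)$. ∎

### B.6 Strongly Convex Tasks

**Proof of Theorem 3.** If $K\ge Rk$, then $\Lambda_\mu-1\ge(\Gamma-1)/\mu>\Gamma-1$. The proof of Corollary 2 applies with $\Lambda_\mu$ throughout.

For the lower bound, assume $K\le Rk$. The positive constants $c_1,c_2$ below depend only on $\alpha$ and $\mu$. Set $n=1$ and
$$\nu=\frac\mu{1-\mu},\qquad P=k+\nu,\qquad\chi=\frac12\sqrt{\frac\nu{kP}},\qquad L=\frac1\chi.$$
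For independent uniform signs $\sigma_t$, let $o_t=(\sigma_t,0)$ and $\Delta_{t,u}=(-\sigma_t,Lu)/\sqrt{1+L^2}$. Writing $\xi=x-o_t$, define
$$F_t^0(x)=\frac\nu2\Big(1+\frac1k\Big)\|\xi\|^2,\qquad A_{t,u}(x)=\frac\nu2\|\xi\|^2+\frac P2\langle\Delta_{t,u},\xi\rangle_+^2.$$
Outside $C_u$ we have $\langle\Delta_{t,u},\xi\rangle\le2\chi\|\xi\|$, so $A_{t,u}\le F_t^0$ there. All pieces are $\nu$-strongly convex and minimized at $o_t$. Hence the losses of Lemma 3 are $1$-smooth, $\mu$-strongly convex, and minimized at $o_t$.

*The learner's loss.* The decoy is $M_1F_t^0=\frac{\mu_1}2\|\xi\|^2$, where $\mu\le\mu_1\le\mu+\mu/k$ and $\mu_1<1$. Every initialization has expected squared distance at least $1$ from $o_t$. Also
$$\frac{1-\alpha\mu}{1-\alpha\mu_1}\le1+\frac{\alpha}{(1-\alpha)k}.$$
Since $K\le Rk$, Lemma 3 applies with
$$a=\tfrac{\mu_1}2(1-\alpha\mu_1)^{2K}\ge c_1(1-\alpha\mu)^{2K}.$$

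*The comparator's loss.* The point $v=(0,Lu^*)$ lies on the ray $o_t+\lambda\Delta_{t,u^*}$, $\lambda\ge0$, at $\lambda=\sqrt{1+L^2}$. On this ray $F_t=A_{t,u^*}$. The proximal map of $A_{t,u^*}$ preserves the ray and divides $\lambda$ by $1+\nu+P$. Since $F_t\ge A_{t,u^*}$, the proximal map of $F_t$ does the same.

Each gradient step thus multiplies $\lambda$ by a factor in $[0,\,1-\alpha+\alpha/k]$. Using $f_t\le\frac12\|\xi\|^2$,
$$f_t(U_t^k(v))\le\tfrac12(1+L^2)(1-\alpha+\alpha/k)^{2k}\le c_2k^2(1-\alpha)^{2k}=c_2k^2(1-\alpha\mu)^{2Rk}.$$
If $Rk-K\ge C'\log(k+1)$ with $C'$ large enough, this is at most $a/4$. Lemma 3 with $\varepsilon=1/2$ then gives expected regret at least $aT/4$, with $D=L$. ∎
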